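\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Id}{\mathtt{Id}}
\newcommand{\nf}{{\downarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}

\title{Terminating Nominal Narrowing Modulo Axioms:\\
Finite Variants and Commuting Binders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nominal narrowing modulo axioms $\E$ is known to be complete for closed,
convergent and coherent rewrite systems, provided that $\E$-unifiers can be
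computed. Its known termination criterion requires $\E$ to be empty. We give a
narrowing strategy of bounded depth for arbitrary closed regular axioms. For a
finite closed system that is confluent and normalising modulo $\E$, the
strategy is complete whenever the system has the finite variant property, which
we characterise by a boundedness condition. Neither coherence nor termination
of rewriting is assumed. When $\E$ combines commuting binders with commutative
and associative-commutative operators, we also supply the $\E$-unification
algorithm. Given a bound for the system, narrowing then decides unifiability and
computes finite sets of unifiers that are complete up to renaming of new atoms.
These unifiers carry one-variable constraints that are always satisfiable. We
show that freshness constraints suffice for commuting binders alone, whereas
even permutation fixed-point constraints are insufficient once a commutative
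operator is added.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper is concerned with algorithms that solve equations between terms with
binders, when some of the laws of the language are rewrite rules and others
cannot be oriented. In nominal syntax~\cite{UPG04,FG07}, the two laws
\begin{equation}\label{eq:forall}
a\#X\vdash\forall[a]X\to X,\qquad
\vdash\forall[a]\forall[b]X\approx\forall[b]\forall[a]X
\end{equation}
are a small example. The first removes a vacuous quantifier. The second says
that $\forall$ is a \emph{commuting binder}.

Fern\'andez, Nantes-Sobrinho and Santaguida~\cite{FNS25} study such theories
$\T=\R\cup\E$, extending nominal narrowing~\cite{AFN16}. Their Theorem~4 states
that narrowing yields a complete set of $\T$-unifiers if $\T$ is closed, $\R$ is
convergent and coherent modulo $\E$, and a complete $\E$-unification algorithm
is available. The search tree can be infinitely deep, and already for
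commutativity it can be infinitely branching. Their Theorem~7 gives a finite
algorithm when $\E=\emptyset$ and basic narrowing from the right-hand sides
terminates. They leave termination for $\E\neq\emptyset$ open, and propose the
finite variant property~\cite{CD05,ESM12} as a direction
\cite[\S6.2 and \S8]{FNS25}. They also point out the shortage of nominal
$\E$-unification algorithms; in particular, they have none for the second law
in~\eqref{eq:forall}.

We settle the termination question for systems with the finite variant property.
Call $\E$ \emph{structural} if it declares some symbols commutative (C), some
associative-commutative (AC) and some commuting binders, and contains nothing
else. Call $\R$ \emph{$k$-bounded} if a single constructor applied to normal
arguments can always be normalised in at most $k$ steps, each at depth at most
$k$.

\begin{mainthm}
Let $\R$ be a finite set of closed rules and $\E$ a set of closed regular
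identities, and let $\R$ be confluent and normalising modulo $\E$.
\begin{enumerate}
\item $\R$ has the finite variant property if and only if it is $k$-bounded for
some $k$. In that case, narrowing with extended rules and at most $k$ steps per
symbol of the problem is complete, and $\T$-unifiability is decidable whenever
$\E$-unifiability is.
\item If $\E$ is structural and $\R$ is $k$-bounded, then a finite complete set
of $\T$-unifiers with solved constraints can be computed from $\T$, $k$ and the
problem.
\item If $\E$ is structural and $\R$ is terminating and coherent, then narrowing
with the rules of $\R$ and solved constraints is complete, and its tree is
computable and finitely branching.
\end{enumerate}
\end{mainthm}

Solved constraints involve one variable each and are always jointly satisfiable
(Definition~\ref{def:solved}). Completeness is understood up to renaming of the
atoms that the algorithm introduces (Definition~\ref{def:cover}).

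Part~2 applies to every system covered by~\cite[Theorem~7]{FNS25}, and to more
systems even when $\E=\emptyset$ (Proposition~\ref{prop:hullot}). It also
applies to~\eqref{eq:forall}, alone or combined with exclusive or or with
Abelian groups (Proposition~\ref{prop:fo}). For structural $\E$, part~3 removes
from~\cite[Theorem~4]{FNS25} both the assumed algorithm and the infinite
branching.

\subsection{The Shape of Unifiers At a Glance}

\paragraph{Fixed points}
Modulo exclusive or, the solutions of $X\oplus(a\,b)\cdot X\approx a\oplus b$
are described by $X\mapsto a\oplus Z$ with the constraint
$(a\,b)\cdot Z\approx Z$. Fixed-point constraints of this kind are already
needed for finite answers modulo C~\cite{ACFN17,AFN20,CFN25}.

\paragraph{New atoms}
If $\forall$ commutes, then $\forall[a]X\approx\forall[a]Y$ does not force
$X\approx Y$. Another solution is $X\mapsto\forall[c]Z$,
$Y\mapsto\forall[c](a\,c)\cdot Z$, where the name of $c$ is immaterial.

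\paragraph{Symmetries under binders}
Let $\wedge$ be AC and put $x=\forall[c](R(a,b)\wedge R(b,c)\wedge R(c,a))$.
Then $x$ is not fixed by $(a\,b)$, but it solves
\begin{equation}\label{eq:block}
\forall[a]X\approx\forall[a](a\,b)\cdot X,
\end{equation}
because of a rotation that involves the bound atom $c$. Such rotations can
involve arbitrarily many bound atoms. We therefore keep equations
like~\eqref{eq:block} as solved constraints. Theorem~\ref{thm:needed} shows that
they cannot be traded for fixed-point constraints.

\subsection{Organisation of the paper}

Notation is fixed in \S\ref{sec:prelim}. Unification modulo structural axioms is
treated in \S\ref{sec:unif}. Narrowing with constraints and its lifting lemma
appear in \S\ref{sec:narr}, and are applied to unification in
\S\ref{sec:complete}. The terminating strategy and its applications are in
\S\ref{sec:bounded}. Related work is discussed in \S\ref{sec:related} and open
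questions in \S\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Nominal Syntax}

Terms over a finite signature $\Sigma$ are given by
$t::=a\mid\pi\cdot X\mid[a]t\mid f(t_1,\dots,t_n)$, where $a$ is an atom, $X$ a
variable and $\pi$ a finite permutation of atoms. We use the standard
permutation action, substitution, and judgements $\Delta\vdash a\#t$ and
$\Delta\vdash s\approx_\alpha t$~\cite{UPG04,FG07}. We write $V(-)$ for the
variables of an object and $A(-)$ for its atoms, including those moved by
suspended permutations. A suspension $\pi\cdot X$ has size one. The \emph{depth}
of a position is the number of function symbols and abstractions above it. The
term $t^\kappa$ is obtained by renaming all atoms of $t$ by the permutation
$\kappa$, so that $\pi$ becomes $\kappa\pi\kappa^{-1}$.

In a rule $\nabla\vdash l\to r$, the term $l$ is not a suspension and
$V(\nabla,r)\subseteq V(l)$. An identity $\nabla\vdash l\approx r$ is
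\emph{regular} if $V(\nabla)\subseteq V(l)=V(r)$. A \emph{copy} of a rule or
identity is a bijective renaming of its atoms and variables. A rule or identity
is \emph{closed} if, for a copy $\nabla'\vdash(l',r')$ with entirely new atoms
and variables, there is a substitution $\mu$ such that
\[
\nabla,\ A(\nabla',l',r')\#V(\nabla,l,r)\ \vdash\
\nabla'\mu,\quad l'\mu\approx_\alpha l,\quad r'\mu\approx_\alpha r .
\]
\emph{Throughout, $\R$ is a finite set of closed rules, $\E$ is a set of closed
regular identities, and $\T=\R\cup\E$.} Regularity is implicit in~\cite{FNS25}
when $\R\ne\emptyset$: instantiating a one-sided variable by a reducible term
without free atoms would produce a rewriting loop.

\subsection{Values and Rewriting Modulo $\E$}

Nominal equational reasoning may assume that unused atoms are fresh for all
variables. We make this assumption once and for all. A possibly infinite
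freshness context $\Delta$ is \emph{saturated} if, for each $X$, it contains
$a\#X$ for all but finitely many $a$. A finite context is read as the saturated
one that also declares every atom not under discussion fresh for every variable.

Fix a saturated $\Delta$. The set $\supp(t)=\{a\mid\Delta\nvdash a\#t\}$ is
finite and invariant under $\approx_\alpha$. A permutation that fixes it
pointwise fixes $t$ up to $\approx_\alpha$. An \emph{instance} of
$\nabla\vdash(l,r)$ is a pair $(l\eta,r\eta)$ with $\Delta\vdash\nabla\eta$. The
next lemma is the basic property of closed rules~\cite{FG07,FG10}.

\begin{lemma}\label{lem:closed}
Let $(s,t)$ be an instance of a closed rule or closed regular identity. Up to
$\approx_\alpha$, it is an instance of a copy whose atoms avoid any given finite
set. Moreover, $\supp(t)\subseteq\supp(s)$.
\end{lemma}
\begin{proof}
Let $(s,t)=(l\eta,r\eta)$. In the definition of closedness, choose the new atoms
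outside the given set and outside $\supp(X\eta)$ for all $X\in V(l)$. Then
$\mu\eta$ gives the required instance. Now take a copy whose atoms avoid
$\supp(t)$. An atom of $\supp(t)$ is then free in $X\mu\eta$ for some
$X\in V(r')\subseteq V(l')$. It is neither bound nor moved in $l'$, so it
belongs to $\supp(s)$.
\end{proof}

Let $\approx_\E$ be the congruence generated by $\approx_\alpha$ and the
instances of copies of identities in $\E$. Its classes are called \emph{values}.
Constructors and permutations act on values, and $\supp$ is well defined on them
by Lemma~\ref{lem:closed}. A \emph{valuation} $\delta$ maps variables to values,
and $t\delta$ is the resulting value of $t$. We write $\sigma\delta$ for
$X\mapsto(X\sigma)\delta$ and $\kappa\cdot\delta$ for
$X\mapsto\kappa\cdot\delta(X)$. By induction on $t$,
\begin{equation}\label{eq:equiv}
t^\kappa(\kappa\cdot\delta)=\kappa\cdot(t\delta).
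\end{equation}
Statements about all values or valuations range over all saturated contexts.

Write $x\to y$ if $x$ and $y$ are the values of $C[s]$ and $C[t]$, where $(s,t)$
is an instance of a copy of a rule in $\R$. The depth of the hole of $C$ is the
\emph{depth} of the step. This is $\R/\E$-rewriting. It commutes with
permutations and does not enlarge supports, and $\T$-equality is
$\leftrightarrow^*$. Subterms of a term with normal value have normal values.

We call $\R$ \emph{confluent}, \emph{terminating} or \emph{normalising} if $\to$
is so; normalising means that every value has a normal form. A unique normal
form is written $x\nf$. We call $\R$ \emph{coherent} if every term with a
reducible value has a subterm whose value is reducible at depth $0$. This is
implied by $\E$-coherence in the sense of~\cite[Definition~4]{FNS25}.

\subsection{Constrained Unifiers}

A \emph{constraint set} is a finite set of constraints $a\#X$ and $s\approx t$.
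We write $\delta\models\Xi$ if $a\notin\supp(\delta(X))$ and $s\delta=t\delta$
for the respective members of $\Xi$. Thus constraints are read modulo $\E$, and
\emph{$\E$-unifiability} is their satisfiability problem. For a unary symbol $Q$
and a list $\bar a=a_1\dots a_j$, possibly with repetitions, $Q[\bar a]t$
abbreviates $Q([a_1]\cdots Q([a_j]t))$.

\begin{definition}\label{def:solved}
A constraint is \emph{solved} if it has the form $a\#X$ or
\[
Q[\bar a]\,\pi\cdot X\approx Q[\bar b]\,\pi'\cdot X
\qquad\text{with }|\bar a|=|\bar b|,
\]
where either $Q$ is a commuting binder or the lists are empty. With empty lists,
the equation is a \emph{fixed-point constraint}.
\end{definition}

Any valuation whose values have empty support satisfies all solved constraints.
An example is the constant valuation with value $[a]a$.

\begin{definition}\label{def:cover}
Let $F$ and $V$ be finite sets of atoms and variables. A pair $(\Xi,\sigma)$ of
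a constraint set and a substitution \emph{covers} a valuation $\gamma$ over
$(F,V)$ if there are $\delta\models\Xi$ and a permutation $\tau$ fixing $F$
pointwise such that $\sigma\delta=\tau\cdot\gamma$ on $V$.
\end{definition}

By~\eqref{eq:equiv}, this says that $\gamma$ is an instance of $(\Xi,\sigma)$
after the atoms outside $F$ have been renamed.

A valuation $\gamma$ is a \emph{$\T$-unifier} of a constraint set $P$ if it
satisfies the freshness constraints of $P$ and $s\gamma\leftrightarrow^*t\gamma$
for each $s\approx t$ in $P$. A set $\U$ of pairs is a \emph{complete set of
$\T$-unifiers} of $P$ if:
\begin{itemize}
\item $\sigma\delta$ is a $\T$-unifier of $P$ whenever $(\Xi,\sigma)\in\U$ and
$\delta\models\Xi$;
\item every $\T$-unifier of $P$ is $\T$-equal on $V(P)$ to a valuation covered
over $(A(P),V(P))$ by a member of $\U$.
\end{itemize}

\begin{definition}
An \emph{$\E$-solver} assigns to each constraint set $\Phi$ and finite sets
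$F\supseteq A(\Phi)$, $V\supseteq V(\Phi)$ a set of pairs $(\Xi,\sigma)$, such
that $\delta\models\Xi$ implies $\sigma\delta\models\Phi$, and every
$\gamma\models\Phi$ is covered over $(F,V)$ by one of the pairs. It is
\emph{finitary} if the set is finite and computable and every $\Xi$ is solved.
\end{definition}

A complete $\E$-unification algorithm in the sense of~\cite{FNS25} gives a
solver whose constraints are freshness contexts. Every $\E$ also has the
\emph{trivial solver} $\Phi\mapsto\{(\Phi,\Id)\}$.

\section{Nominal Unification Modulo Structural Axioms}\label{sec:unif}

In this section $\E$ is structural. Each symbol is therefore free, C, AC, or a
unary symbol $Q$ with the axiom $\vdash Q[a]Q[b]X\approx Q[b]Q[a]X$. These
axioms are closed and regular. We show that every solution of a constraint set
is covered by a pair of bounded size whose correctness can be checked. This
gives a finitary solver.

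\subsection{Blocks of Binders}

For a commuting binder $Q$, a \emph{$Q$-block} is a value of the form $Q[a]v$.
Every value can be written $Q[\bar a]u$ with $u$ not a $Q$-block, and the atoms
of $\bar a$ can be chosen distinct and outside any finite set. We use three facts
about values.

\begin{enumerate}[label=(V\arabic*)]
\item The size and the head of a value are well defined. The arguments of a free
symbol are determined by the value, as is the argument of $Q$ in a non-block.
Those of a C symbol are determined up to order. For an AC symbol $+$, a value
determines and is determined by the multiset of its \emph{summands}, the values
of its maximal subterms not headed by $+$.
\item $[a]v=[a]w$ iff $v=w$. For $a\ne b$, we have $[a]v=[b]w$ iff
$b\notin\supp(v)$ and $w=(a\,b)\cdot v$.
\item If $u,u'$ are not $Q$-blocks, then $Q[\bar a]u=Q[\bar b]u'$ iff
$|\bar a|=|\bar b|$ and there is a permutation $\rho$ with $\rho\cdot u=u'$ that
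fixes $\supp(u)\setminus\bar a$ pointwise and maps $\supp(u)\cap\bar a$ onto
$\supp(u')\cap\bar b$. The ``if'' direction holds for all $u,u'$.
\end{enumerate}

These descriptions are invariant under $\alpha$-conversion. They are also
invariant under an axiom step, which either takes place inside a component or
rearranges the components as allowed. For the ``if'' direction of (V3), note
that $\rho$ fixes the support of $Q[\bar a]u$, so this value equals
$Q[\rho\bar a]u'$. The lists $\rho\bar a$ and $\bar b$ have equal length and
contain the same atoms of $\supp(u')$. Reorder both so that they end with the
same enumeration of those atoms. The remaining binders are vacuous and can be
renamed.

\begin{lemma}[Opening a binder]\label{lem:open}
Let $Q[\bar a]z=Q[c]y$ with $c\notin\bar a\cup\supp(z)$. Then one of the
following holds.
\begin{enumerate}[label=(\roman*)]
\item $y=Q[\bar a']\pi\cdot z$, where $\bar a'$ is $\bar a$ with one entry $b$
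removed and $\pi$ is $(b\,c)$ or the identity.
\item $z=Q[c]z'$ and $y=Q[\bar a]z'$ for some $z'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $z=Q[\bar d]u$ and $y=Q[\bar e]u'$, where $u,u'$ are not $Q$-blocks and
$\bar d,\bar e$ consist of distinct new atoms. Take $\rho$ from (V3) for
$Q[\bar a\bar d]u=Q[c\bar e]u'$.

If $c\in\supp(u')$, select the last occurrence of $b=\rho^{-1}(c)$ in
$\bar a\bar d$ and put $\pi=(b\,c)$. Otherwise the length of $c\bar e$ exceeds
$|\supp(u')\cap c\bar e|$, so the length of $\bar a\bar d$ exceeds
$|\supp(u)\cap\bar a\bar d|$. In that case select an entry that is outside
$\supp(u)$ or is repeated later, and let $\pi$ be the identity.

Let $\bar g$ be $\bar a\bar d$ without the selected entry. By (V3), with the
permutation $\rho\pi^{-1}$, we have $Q[\bar g]\pi\cdot u=y$. If the entry lies
in $\bar a$, then $\pi$ fixes $\bar d$ and (i) holds. Otherwise
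$\bar g=\bar a\bar d'$, and (ii) holds with $z'=Q[\bar d']\pi\cdot u$.
\end{proof}

Blocks may be arbitrarily long, but only a bounded number of their binders has
to be named in order to relate finitely many of them.

\begin{lemma}[Common root]\label{lem:root}
Let $A$ be a finite set of atoms. Let $K$ be a finite set of values that is
connected by edges of the forms $\{v,g\cdot v\}$ with $g\in\Sym(A)$ and
$\{v,Q[a]v\}$ with $a\in A$. Let $N$ be a finite set of at least $|K|$ atoms
outside $A$ and the supports of the members of $K$. Put $B=A\cup N$, and let
$v_0\in K$. There is a value $z$ such that every $v\in K$ has a representation
\[
v=Q[\bar a]\pi\cdot z,\qquad \bar a\in B^*,\quad|\bar a|<|K|,\quad\pi\in\Sym(B).
\]
If $v_0$ is not a $Q$-block, we can take $z=v_0$.
\end{lemma}
\begin{proof}
Start with $z=v_0$ and add the other members along a spanning tree. Each
addition will use at most one further atom of $N$ and increase the maximal list
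length by at most one. Unused atoms of $N$ occur in no list, in no permutation
and not in $\supp(z)$.

Let $v=Q[\bar a]\pi\cdot z$ be represented already. Representations of
$g\cdot v$ and $Q[a]v$ are immediate. It remains to represent $w$ when
$v=Q[a]w$. For an unused $c\in N$ we have $v=Q[c](a\,c)\cdot w$, so
Lemma~\ref{lem:open} applies to $\pi\cdot z$ and $y=(a\,c)\cdot w$. In case (i),
applying $(a\,c)$ gives a representation of $w$. In case (ii), we have
$\pi\cdot z=Q[c]z'$ and $w=(a\,c)\cdot Q[\bar a]z'$. Take $z'$ as the new root.
Each earlier representation $Q[\bar b]\pi'\cdot z$ becomes
$Q[\bar bc]\pi'\pi^{-1}\cdot z'$. Case (ii) cannot occur if $z$ is not a
$Q$-block.
\end{proof}

\subsection{A Finitary Solver}

Let $B$ be a finite set of atoms and $\Xi$ a solved constraint set over $B$. On
terms with atoms in $B$, let $\equiv_\Xi$ be the least congruence containing:
\begin{itemize}
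\item the literal instances of the copies of the axioms of $\E$;
\item the pairs $((a\,b)\cdot s,s)$ with $a,b\in B$ and $\Xi\vdash a\#s,\,b\#s$;
\item the pairs $(\pi\cdot s,\pi\cdot t)$ with $s\approx t$ in $\Xi$ and
$\pi\in\Sym(B)$.
\end{itemize}
Freshness is derived here from the freshness constraints of $\Xi$. The second
clause is the permutation rule of nominal algebra~\cite{GM09}. The relation is
closed under $\Sym(B)$, and it is sound: $s\equiv_\Xi t$ and $\delta\models\Xi$
imply $s\delta=t\delta$. The generating pairs preserve size and variables, so
the classes are finite and $\equiv_\Xi$ is decidable.

Say that $(\Xi,\sigma)$ \emph{passes the test} for $\Phi$ if
$\Xi\vdash a\#X\sigma$ and $s\sigma\equiv_\Xi t\sigma$ for the respective
members of $\Phi$.

\begin{lemma}[Bounded generalisation]\label{lem:general}
From $\Phi$, $F\supseteq A(\Phi)$ and $V\supseteq V(\Phi)$ one can compute a
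finite set $B$ of atoms and a number $\beta$ with the following property. Every
$\gamma\models\Phi$ is covered over $(F,V)$ by a pair $(\Xi,\sigma)$ of size at
most $\beta$, with atoms in $B$ and $\Xi$ solved, that passes the test for
$\Phi$.
\end{lemma}
\begin{proof}
Take $e\notin F$, and put $A=F\cup\{e\}$ and $G=\Sym(A)$. Let $W$ consist of the
subterms of $\Phi$ and the variables in $V$. Put $n=2|W||G|$, let $N$ be a set
of $n$ further atoms, and put $B=A\cup N$. After applying a permutation that
fixes $F$, we may assume that $\{e\}\cup N$ is disjoint from
$\supp(\gamma(X))$ for all $X\in V$.

Take the values $s\gamma$ for $s\in W$. If $s\gamma$ is an abstraction, it is
$[e]w$ for a unique $w$; take $w$ as well. Let $S$ be the closure of these
values under $G$. Then $|S|\le n$, and the supports of its members avoid $N$.

\medskip\noindent\emph{Construction.}
By recursion on the size of $v\in S$ we define a term $t_v$ over $B$ and new
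variables, called parameters. We also define a valuation $\delta$ of the
parameters such that $t_v\delta=v$. Each of the following five cases is
invariant under $G$.

\emph{Case 1: $v$ is an atom of $A$.} Put $t_v=v$.

\emph{Case 2: $v=[a]w$ with $a\in A$ and $w\in S$; or $v=f(w_1,\dots,w_j)$ with
all $w_i\in S$, where $f$ is not AC and $v$ is not a block.} Choose one such
decomposition and put $t_v=[a]t_w$ or $t_v=f(t_{w_1},\dots,t_{w_j})$.

\emph{Case 3: $v$ is a $Q$-block.} Let $K$ be its connected component in $S$ for
the edges of Lemma~\ref{lem:root}. If $K$ contains a value that is not a
$Q$-block, take one such value as the root $z_K$ and put $r_K=t_{z_K}$. This
value is smaller than every block in $K$. Otherwise take any root $z_K$ given by
the lemma, and let $r_K$ be a parameter with value $z_K$. Choose a
representation $v=Q[\bar a]\pi\cdot z_K$ and put $t_v=Q[\bar a]\pi\cdot r_K$.

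\emph{Case 4: $v$ is headed by an AC symbol $+$.} For a subgroup $H$ of $G$, let
$L_H$ be the set of maps $h:S\to\mathbb N$ such that
\[
h(x+y)=h(x)+h(y)\ \text{ if }x,y,x+y\in S,\qquad
h(g\cdot x)=h(x)\ \text{ if }g\in H.
\]
This is a homogeneous linear Diophantine system. Its minimal non-zero solutions
form a finite computable set $M_H$ that generates $L_H$.

Choose a representative $u$ of each $G$-orbit of summands of members of $S$, and
let $H_u$ be its stabiliser. Let $m_u(x)$ be the multiplicity of $u$ among the
summands of $x$. Then $m_u\in L_{H_u}$. Decompose it into minimal solutions as
\[
m_u=h_u+\sum_{h\in M_{H_u}}n_{u,h}\,h .
\]
Here $h_u=0$ if $u\notin S$. If $u\in S$, then $m_u(u)=1$, and $h_u$ is the one
member of the decomposition that is non-zero at $u$. Every $h$ with $n_{u,h}>0$
therefore vanishes on the members of $S$ not headed by $+$.

For each $H$ and $h\in M_H$, introduce a parameter $Z_{H,h}$ with value
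$\sum_{u:H_u=H}n_{u,h}\,u$, provided that this sum is non-empty. Coefficients
denote repetition under $+$. The value of $Z_{H,h}$ is fixed by $H$. For
$x\in S$, put
\[
T(x)=\sum_{u\in S}\ \sum_{g\in G/H_u}h_u(g^{-1}\cdot x)\,t_{g\cdot u}
+\sum_{H,h}\ \sum_{g\in G/H}h(g^{-1}\cdot x)\,g\cdot Z_{H,h},
\]
where $u$ ranges over orbit representatives, $g$ ranges over fixed coset
representatives, and terms with coefficient zero are omitted. The coefficients
depend only on the cosets. The multiplicity of $g\cdot u$ in $T(x)\delta$ is
$m_u(g^{-1}\cdot x)$, which is its multiplicity in $x$. Hence $T(x)\delta=x$.

Put $t_v=T(v)$. The terms $t_{g\cdot u}$ used here belong to proper summands of
$v$, so the recursion is well founded. For $x$ not headed by $+$, the sum $T(x)$
has the single term $t_x$. Thus $T(x)=t_x$ for all $x\in S$.

\emph{Case 5: none of the above.} For each $G$-orbit of such values, choose a
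representative $v_0$ and a parameter $Z$ with value $v_0$. For $v$ in the orbit,
choose $g\in G$ with $v=g\cdot v_0$ and put $t_v=g\cdot Z$.

\smallskip
Let $\Xi$ be the set of all solved constraints on the parameters that hold under
$\delta$, have atoms in $B$, and have lists of length at most $n$. Put
$X\sigma=t_{\gamma(X)}$ for $X\in V$. Then $(\Xi,\sigma)$ covers $\gamma$.

\medskip\noindent\emph{Size.}
There are finitely many systems of the shape used in Case~4 with at most $n$
unknowns. We can therefore compute a bound on their minimal solutions from $n$.
This bounds the number of parameters and the size of each defining clause,
independently of $\gamma$. The recursion has depth at most $n$, so we obtain a
computable bound $\beta$.

\medskip\noindent\emph{Verification.}
Write $\equiv$ for $\equiv_\Xi$, and let $s$ be a term over $B$ and the
parameters. Induction on $s$ gives $\Xi\vdash b\#s$ for all
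$b\in B\setminus\supp(s\delta)$. Writing a permutation as a product of
swappings, we get
\begin{equation}\label{eq:fresh}
\rho\cdot s\equiv s\quad\text{if $\rho\in\Sym(B)$ fixes $\supp(s\delta)$
pointwise.}
\end{equation}
We prove two claims by induction on the size of $v\in S$.
\begin{enumerate}[label=(\alph*)]
\item If $\pi\in\Sym(B)$ and $\pi\cdot v\in S$, then
$\pi\cdot t_v\equiv t_{\pi\cdot v}$.
\item Let $a\in A$ and $w,w_i\in S$. If $v=[a]w$, then $t_v\equiv[a]t_w$. If $v$
is the block $Q[a]w$, then $t_v\equiv Q[a]t_w$. If $v=f(w_1,\dots,w_j)$ is not a
block, then $t_v\equiv f(t_{w_1},\dots,t_{w_j})$.
\end{enumerate}
It suffices to prove (a) for $\pi\in G$. Indeed, the supports of $v$ and
$\pi\cdot v$ avoid $N$, so some $g\in G$ agrees with $\pi$ on $\supp(v)$, and
$\pi\cdot t_v\equiv g\cdot t_v$ by~\eqref{eq:fresh}.

In Cases~1 and~5, claim (b) is vacuous, and (a) is an identity or a member of
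$\Xi$.

In Case~2, claim (b) for function symbols follows from (V1). Suppose that
$t_v=[a]t_w$ and that also $v=[b]w'$. If $a=b$, then $w=w'$. Otherwise
\eqref{eq:fresh}, (V2) and (a) for $w$ give
\[
t_v\equiv(a\,b)\cdot t_v=[b](a\,b)\cdot t_w\equiv[b]t_{w'}.
\]
Claim (a) follows from (a) for the arguments and (b) for $\pi\cdot v$.

In Case~3, we first show that for lists over $B$ of length at most $n$ and for
$\pi,\pi'\in\Sym(B)$,
\begin{equation}\label{eq:star}
Q[\bar a]\pi\cdot z_K=Q[\bar b]\pi'\cdot z_K\quad\Longrightarrow\quad
Q[\bar a]\pi\cdot r_K\equiv Q[\bar b]\pi'\cdot r_K .
\end{equation}
Comparing sizes gives $|\bar a|=|\bar b|$. If $r_K$ is the parameter introduced
for $K$, the conclusion belongs to $\Xi$. Otherwise $z_K$ is not a $Q$-block,
and (V3) gives $\rho$ with $\rho\pi\cdot z_K=\pi'\cdot z_K$. On
$\supp(\pi\cdot z_K)$, it fixes the atoms outside $B$ and maps the others into
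$B$, so we can take $\rho\in\Sym(B)$. Then
\[
Q[\bar a]\pi\cdot r_K\equiv Q[\rho\bar a]\rho\pi\cdot r_K
\equiv Q[\rho\bar a]\pi'\cdot r_K\equiv Q[\bar b]\pi'\cdot r_K .
\]
The first step is~\eqref{eq:fresh}. The second is (a) for $z_K$ and
$\pi'^{-1}\rho\pi$. The third reorders binders and renames the vacuous ones
by~\eqref{eq:fresh}, as in the proof of (V3). This proves~\eqref{eq:star}.

Claim (a) is now an instance of~\eqref{eq:star}, since $K$ is closed under $G$.
For (b), let $v=Q[a]w$. Then $w\in K$ has a representation
$Q[\bar b]\pi\cdot z_K$ with $|\bar b|<n$ and
$t_w\equiv Q[\bar b]\pi\cdot r_K$. This holds by definition if $w$ is a
$Q$-block. If it is not, then $\bar b$ is empty and we use (a) for $z_K$. Now
\eqref{eq:star} gives $t_v\equiv Q[a]t_w$.

In Case~4, if $v=x+y$ with $x,y\in S$, then
$g^{-1}\cdot v=g^{-1}\cdot x+g^{-1}\cdot y$ in $S$. All coefficients therefore
add up, and $T(v)\equiv T(x)+T(y)$. This is (b). For (a), apply $\pi\in G$ to
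$T(v)$ and let $g'$ represent the coset of $\pi g$. By induction,
$\pi\cdot t_{g\cdot u}\equiv t_{g'\cdot u}$. The constraint
$\pi g\cdot Z_{H,h}\approx g'\cdot Z_{H,h}$ belongs to $\Xi$. The coefficient of
$g$ in $T(v)$ is that of $g'$ in $T(\pi\cdot v)$. Hence
$\pi\cdot T(v)\equiv T(\pi\cdot v)$, and both claims are proved.

Finally, $s\sigma\equiv t_{s\gamma}$ for each $s\in W$, by induction on $s$.
Suspensions use (a) and the other constructors use (b). One case needs two
steps: $s=Q(s')$ with $Q$ a commuting binder and $s'\gamma$ an abstraction. Then
$s'\gamma=[e]w$ with $w\in S$, and
$s\sigma\equiv Q(t_{[e]w})\equiv Q[e]t_w\equiv t_{s\gamma}$. So the equations of
$\Phi$ pass the test. Its freshness constraints pass by the observation
preceding~\eqref{eq:fresh}.
\end{proof}

\begin{theorem}\label{thm:solver}
Every structural $\E$ has a finitary solver.
\end{theorem}
\begin{proof}
Compute $B$ and $\beta$. Up to the names of the parameters, there are finitely
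many pairs $(\Xi,\sigma)$ within these bounds with $\Xi$ solved and $\sigma$
defined on $V$. Return those that pass the test. They are sound because
$\equiv_\Xi$ is, and they cover all solutions by Lemma~\ref{lem:general}.
\end{proof}

\subsection{Which Constraints Are Needed}

\begin{theorem}\label{thm:needed}
Let $\E$ be structural.
\begin{enumerate}
\item If $\E$ has no commuting binder, every solved equation is a fixed-point
constraint.
\item If $\E$ has no C or AC symbol, every solved constraint set is equivalent
to a computable freshness context.
\item If $\E$ has a commuting binder $Q$ and a C or AC symbol $\circ$, then
$Q[a]X\approx Q[a](a\,b)\cdot X$ has no finite complete set of $\E$-unifiers
that uses only freshness and fixed-point constraints.
\end{enumerate}
\end{theorem}
\begin{proof}
Part~1 holds by definition.

For part~2, list the atom leaves of a term from left to right. Treat a leaf
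$\pi\cdot Y$ as the sequence of the atoms $\pi(d)$, for $d\in\supp(Y)$ in a
fixed order. Replace each bound entry by $\bullet$. This list is invariant under
$\alpha$-conversion and exchange of binders, and its atoms form the support of
the term.

For $Q[\bar a]\pi\cdot X$, put $\varphi(d)=\bullet$ if $\pi(d)\in\bar a$, and
$\varphi(d)=\pi(d)$ otherwise. Define $\varphi'$ likewise for
$Q[\bar b]\pi'\cdot X$. The list of $Q[\bar a]\pi\cdot z$ is obtained from that
of $z$ by applying $\varphi$ to its atoms. So if $z$ satisfies the equation
between these two terms, then $\varphi=\varphi'$ on $\supp(z)$. The converse
follows from (V3) with $\rho=\pi'\pi^{-1}$. The equation is thus equivalent to
the finite set $\{d\#X\mid\varphi(d)\ne\varphi'(d)\}$.

For part~3, let $n\ge4$ be a power of two. Take distinct atoms $e$ and $a_i$ for
$i\in\mathbb Z/n$, with $a_0=a$ and $a_1=b$. Put
$\varepsilon_i=[e](a_i\circ[e]a_{i+1})$. Associate $\varepsilon_i$ with the
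residue class $\{i\}$. With a class modulo $2^j<n$, associate the
$\circ$-product of the values of its two subclasses modulo $2^{j+1}$. Let $q$ be
the value associated with $\mathbb Z/n$. Every rotation of the $a_i$ fixes $q$,
by commutativity. Conversely, a permutation fixing $q$ permutes the
$\varepsilon_i$, so it acts on the $a_i$ as a rotation.

The value $x_n=Q[a_2\dots a_{n-1}]q$ solves the equation. Indeed, rotation by
one step maps $Q[b]x_n$ to $Q[a]x_n$, and it agrees with $(a\,b)$ on
$\supp(Q[b]x_n)=\{a\}$.

Suppose that a finite complete set of the stated kind exists. For large $n$,
some member $(\Xi,\sigma)$ covers $x_n$ and has $X\sigma$ of size less than
$n-2$. As $\supp(x_n)=\{a,b\}$, we have $X\sigma\delta=x_n$ for some
$\delta\models\Xi$. The term $X\sigma$ must be $Q[\bar c]\pi\cdot Z$ or
$Q[\bar c]Q(\pi\cdot Z)$. In the first case replace $\delta(Z)=z$ by $[e']z$. In
the second, replace $\delta(Z)=[d]z$ by $[d][e']z$. Here $e'$ is a new atom.
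Both replacements commute with permutations and preserve support, so $\Xi$ still
holds. By (V3), the resulting solution has the form
\[
x'=Q[J]w,\qquad w=[e]Q[I]q,
\]
where the lists $I,J$ partition $\{a_2,\dots,a_{n-1}\}$ and $I$ is non-empty.

The equation for $x'$ reads $Q[aJ](a\,b)\cdot w=Q[aJ]w$. By (V3), there is
$\rho$ fixing $b$ such that $\kappa=\rho\,(a\,b)$ fixes $w$. Thus
$\kappa(a_0)=a_1$, and $\kappa$ fixes $Q[I]q$. It permutes the support
$O=\{a_0,a_1\}\cup J$ of that value, and we may assume that it fixes all other
atoms. Then $Q[I]\kappa\cdot q=Q[I]q$. By (V3) again, $\rho'\kappa$ fixes $q$
for some $\rho'$ that fixes $O$ pointwise. So $\rho'\kappa$ acts as the rotation
by one step and preserves $O$. This forces $O$ to contain every $a_i$,
contradicting $I\neq\emptyset$.
\end{proof}

\section{Nominal Narrowing with Constraints}\label{sec:narr}

From now on $\E$ is again any set of closed regular identities, and an
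$\E$-solver is fixed.

\subsection{Extended Rules and Narrowing Steps}

A context $C$ is \emph{generic} for a rule if its arguments off the path to the
hole are distinct new variables, and the abstractions on that path bind distinct
new atoms. Let $\R^k$ consist of the rules $\nabla\vdash C[l]\to C[r]$, where
$\nabla\vdash l\to r$ is in $\R$ and $C$ is generic with its hole at depth at
most $k$. Up to copies this set is finite, and $\R^0=\R$.

\begin{lemma}\label{lem:ext}
Let $x\to y$ at depth at most $k$. There is a rule in $\R^k$ such that $(x,y)$
is the pair of values of an instance of each copy whose atoms avoid $\supp(x)$.
\end{lemma}
\begin{proof}
Represent the step by $(C[s],C[t])$. In both terms, rename the binders above the
hole to distinct new atoms. This applies the same permutation to $s$ and $t$, so
the pair in the hole remains an instance of a copy of its rule. By
Lemma~\ref{lem:closed}, we may take a copy whose atoms avoid these binders and
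$\supp(x)$. Replacing the arguments off the path by variables, we obtain $(x,y)$
from a copy of a rule in $\R^k$ whose atoms avoid $\supp(x)$. Up to variable
names, any other such copy is its renaming by a permutation $\kappa$ that fixes
$\supp(x)\supseteq\supp(y)$ pointwise. Apply~\eqref{eq:equiv}.
\end{proof}

A \emph{state} is a triple $(\Xi,\theta,\bar u)$ of a constraint set, a
substitution and a list of terms. Lists are rewritten componentwise. Along a
derivation, $F$ and $V$ denote all atoms and variables that have occurred so
far, and the solver is always called with these sets.

\begin{definition}[Narrowing with constraints]
Let $p$ be a position of $\bar u$, and let $\nabla\vdash l\to r$ be a copy of a
rule in $\R^k$ with new atoms and variables. For each pair $(\Xi',\sigma)$
returned by the solver on $\Xi\cup\nabla\cup\{\bar u|_p\approx l\}$, there is an
\emph{$\R^k$-step at $p$}:
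\[
(\Xi,\theta,\bar u)\rightsquigarrow(\Xi',\theta\sigma,(\bar u[r]_p)\sigma).
\]
\end{definition}

The old constraints are passed to the solver again at each step. With a finitary
solver, they are therefore restored to solved form whenever a variable is
instantiated.

\subsection{Soundness and Lifting}

Write $\Xi\models s\Rightarrow t$ if there are a context $C$, a copy
$\nabla\vdash l\to r$ of a rule in $\R$ and a substitution $\eta$ such that
every $\delta\models\Xi$ satisfies
\[
\eta\delta\models\nabla,\qquad s\delta=C[l\eta]\delta,\qquad
t\delta=C[r\eta]\delta .
\]
Such a \emph{symbolic step} gives a step $s\delta\to t\delta$ whose depth does
not depend on $\delta$.

\begin{lemma}[Soundness]\label{lem:sound}
If $(\Xi_0,\Id,\bar u)\rightsquigarrow^*(\Xi,\theta,\bar w)$, then
$\Xi\models\bar u\theta\Rightarrow^*\bar w$, and $\delta\models\Xi$ implies
$\theta\delta\models\Xi_0$.
\end{lemma}
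\begin{proof}
Use induction on the derivation, and consider a further step from
$(\Xi,\theta,\bar w)$. If $\delta'\models\Xi'$, then $\sigma\delta'$ satisfies
$\Xi$, $\nabla$ and $\bar w|_p\approx l$. Since it satisfies $\Xi$, the second
assertion is preserved, and the earlier symbolic steps instantiated by $\sigma$
hold under $\Xi'$. Since it satisfies the other two constraints, and $l\to r$ is
a rule of $\R$ in a context, we have
$\Xi'\models\bar w\sigma\Rightarrow(\bar w[r]_p)\sigma$.
\end{proof}

\begin{lemma}[Lifting]\label{lem:lift}
Let $(\Xi,\theta,\bar u)$ be a state with current sets $F,V$. Suppose that
$\delta\models\Xi$ and that $\bar u|_p\delta\to y$ at depth at most $k$. Then
there are an $\R^k$-step at $p$, with rule $\nabla\vdash l\to r$ and pair
$(\Xi',\sigma)$, a valuation $\delta'\models\Xi'$, and a permutation $\tau$
fixing $F$ pointwise, such that
\[
r\sigma\delta'=\tau\cdot y,\qquad
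s\sigma\delta'=\tau\cdot(s\delta)\quad\text{for every term $s$ over $F,V$}.
\]
\end{lemma}
\begin{proof}
Put $x=\bar u|_p\delta$, and take the new copy $\nabla\vdash l\to r$ of the rule
given by Lemma~\ref{lem:ext}. Its atoms lie outside $F$, so some $\tau_1$ fixing
$F$ makes them disjoint from $\supp(\tau_1\cdot x)$. By Lemma~\ref{lem:ext}
and~\eqref{eq:equiv}, there is a valuation $\eta\models\nabla$ with
$l\eta=\tau_1\cdot x$ and $r\eta=\tau_1\cdot y$.

Let $\delta_1$ agree with $\tau_1\cdot\delta$ on $V$ and with $\eta$ on the
variables of the copy. It satisfies $\Xi\cup\nabla\cup\{\bar u|_p\approx l\}$.
So the solver returns a pair $(\Xi',\sigma)$ for which there are
$\delta'\models\Xi'$ and $\tau_2$ with $\sigma\delta'=\tau_2\cdot\delta_1$ on
all these variables, where $\tau_2$ fixes $F$ and the atoms of the copy. Put
$\tau=\tau_2\tau_1$ and apply~\eqref{eq:equiv}.
\end{proof}

\section{Narrowing for $\R\cup\E$-Unification}\label{sec:complete}

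Let $\R$ be confluent and normalising. The \emph{initial state} of
$P=\nabla_P\cup\{s_1\approx t_1,\dots,s_m\approx t_m\}$, where $\nabla_P$ is the
freshness part, is $(\nabla_P,\Id,(s_1,t_1,\dots,s_m,t_m))$. The \emph{outputs}
of a reachable state $(\Xi,\theta,(s'_1,t'_1,\dots,s'_m,t'_m))$ are the pairs
$(\Xi',\theta\sigma)$ such that the solver returns $(\Xi',\sigma)$ on
$\Xi\cup\{s'_i\approx t'_i\mid i\le m\}$.

Let $\gamma$ be normal on the variables of a state $(\Xi_0,\Id,\bar u)$. A state
$(\Xi,\theta,\bar w)$ \emph{realises} $\gamma$ from it if there are
$\delta\models\Xi$ and $\tau$ fixing $A(\Xi_0,\bar u)$ pointwise such that
\[
\theta\delta=\tau\cdot\gamma\ \text{ on }V(\Xi_0,\bar u),\qquad
\bar w\delta=\tau\cdot(\bar u\gamma)\nf .
\]

\begin{lemma}\label{lem:close}
Consider a set of states reachable from the initial state of $P$. If every
$\T$-unifier of $P$ that is normal on $V(P)$ is realised by one of them, then
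their outputs form a complete set of $\T$-unifiers of $P$.
\end{lemma}
\begin{proof}
The outputs are sound by Lemma~\ref{lem:sound}. Let $\gamma$ be a $\T$-unifier.
Rewriting does not enlarge supports, so we may normalise $\gamma$ on $V(P)$.
Take a state that realises it with $\delta$ and $\tau$. Confluence gives
$s'_i\delta=t'_i\delta$ for all $i$. Hence the final call of the solver covers
$\delta$: we have $\sigma\delta'=\tau'\cdot\delta$ on $V$, with
$\delta'\models\Xi'$ and $\tau'$ fixing $F$. It follows that
$\theta\sigma\delta'=\tau'\tau\cdot\gamma$ on $V(P)$.
\end{proof}

\begin{theorem}\label{thm:plain}
Let $\R$ be confluent, terminating and coherent, and let the solver return only
solved constraints. Then the outputs of the derivations that use $\R$ at
non-variable positions form a complete set of $\T$-unifiers. If the solver is
finitary, the tree of these derivations is computable and finitely branching.
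\end{theorem}
\begin{proof}
Let $\gamma$ be a $\T$-unifier that is normal on $V(P)$, and let $\bar u$ be the
initial list. We construct states $(\Xi,\theta,\bar w)$, together with
$\delta\models\Xi$ and $\tau$ fixing $A(P)$, such that
$\theta\delta=\tau\cdot\gamma$ on $V(P)$ and $\delta$ is normal on $V(\bar w)$.
We start with $\delta=\gamma$. By Lemma~\ref{lem:sound}, $\bar w\delta$ is a
reduct of $\tau\cdot(\bar u\gamma)$.

Suppose that $\bar w\delta$ is reducible. Substitute representatives of the
values of $\delta$ into $\bar w$ and apply coherence. Subterms at or below
variable positions of $\bar w$ have normal values. Hence $\bar w|_p\delta$ is
reducible at depth $0$ for a non-variable position $p$. Apply
Lemma~\ref{lem:lift} with $k=0$.

We check that $\delta'$ is normal on the variables of the new list. In the
context that makes every atom fresh for every variable, the identity valuation
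satisfies the solved set $\Xi'$. So $l\sigma\approx_\E\bar w|_p\sigma$ in that
context, and regularity gives
$V(r\sigma)\subseteq V(l\sigma)=V(\bar w|_p\sigma)$. Every variable of the new
list thus occurs in $X\sigma$ for some $X\in V(\bar w)$. The value
$X\sigma\delta'$ is a permutation of $\delta(X)$ and is normal, so the value of
that variable is normal too.

Up to a permutation, each lifted step rewrites the value of the list once. By
termination we reach a state that realises $\gamma$, and Lemma~\ref{lem:close}
applies. For the last assertion, one new copy of each rule suffices at each
position.
\end{proof}

With an ordinary $\E$-unification algorithm as the solver, this is the
completeness statement of~\cite[Theorem~4]{FNS25} in our setting. With
Theorem~\ref{thm:solver}, it gives part~3 of the Main Theorem.

\section{Refinement: Bounded Narrowing}\label{sec:bounded}

\subsection{Boundedness and Finite Variants}

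\begin{definition}
A value is \emph{$k$-normalisable} if it reaches a normal form in at most $k$
steps, each of depth at most $k$. The system $\R$ is \emph{$k$-bounded} if the
values $a$, $[a]v$ and $f(v_1,\dots,v_n)$ are $k$-normalisable for all atoms
$a$, all $f\in\Sigma$ and all normal values $v,v_1,\dots,v_n$.
\end{definition}

\begin{definition}
A \emph{variant} of a term $t$ is a state $(\Xi,\theta,w)$ such that
$\Xi\models t\theta\Rightarrow^*w$. A confluent and normalising system has the
\emph{finite variant property} if each $t$ has a finite set of variants such
that every valuation normal on $V(t)$ is realised from $(\emptyset,\Id,t)$ by
one of them.
\end{definition}

\begin{definition}[$k$-bounded narrowing]
List the non-variable positions of the initial list as $p_1,\dots,p_m$, with
each position after all those below it. A derivation is \emph{$k$-bounded} if it
makes at most $k$ $\R^k$-steps at $p_1$, then at most $k$ at $p_2$, and so on.
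Write $\U_k(P)$ for the set of outputs of the $k$-bounded derivations from the
initial state of $P$.
\end{definition}

No step before the turn of $p_j$ takes place at or above $p_j$. That position
therefore still exists at its turn, and carries its original head.

\begin{lemma}\label{lem:bounded}
Let $\R$ be confluent and normalising, and let $\gamma\models\Xi_0$ be normal on
$V(\Xi_0,\bar u)$. For some $k$, a $k$-bounded derivation from
$(\Xi_0,\Id,\bar u)$ ends in a state that realises $\gamma$. If $\R$ is
$k$-bounded, this $k$ works for all $\Xi_0$, $\bar u$ and $\gamma$.
\end{lemma}
\begin{proof}
Let $x_j$ be the value obtained by applying the head of $\bar u|_{p_j}$ to the
normal forms of its arguments under $\gamma$. By confluence,
$x_j\nf=(\bar u|_{p_j}\gamma)\nf$. Choose $k$ so that every $x_j$ is
$k$-normalisable. If $\R$ is $k$-bounded, that $k$ will do.

Call a position of $\bar u$ \emph{finished} if it is a variable position or its
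turn is over. We maintain a state $(\Xi,\theta,\bar w)$, a valuation
$\delta\models\Xi$ and a permutation $\tau$ fixing $A(\Xi_0,\bar u)$. Between
turns they satisfy $\theta\delta=\tau\cdot\gamma$ on the initial variables, and
\[
\bar w|_q\delta=\tau\cdot(\bar u|_q\gamma)\nf
\quad\text{for every outermost finished position }q.
\]
This holds initially, with $\delta=\gamma$.

At the turn of $p_j$, its children are outermost finished positions, and $\tau$
fixes any atom in its head. Hence $\bar w|_{p_j}\delta=\tau\cdot x_j$. Lift a
$k$-normalising sequence for this value at $p_j$, one step at a time, by
Lemma~\ref{lem:lift}. After each step, apply the new permutation to the rest of
the sequence and compose it with $\tau$. By the same lemma, the values of
$X\theta$ and of the subterms disjoint from $p_j$ change only by that
permutation. So the invariant holds after the turn. After the last turn, it says
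that the state realises $\gamma$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\R$ be a finite set of closed rules, confluent and normalising modulo a set
$\E$ of closed regular identities. Fix any $\E$-solver.
\begin{enumerate}
\item $\bigcup_k\U_k(P)$ is a complete set of $\T$-unifiers of $P$.
\item $\R$ has the finite variant property iff it is $k$-bounded for some $k$.
\item If $\R$ is $k$-bounded, then $\U_k(P)$ alone is complete, and
$\T$-unifiability is decidable whenever $\E$-unifiability is.
\item If $\R$ is $k$-bounded and the solver is finitary, then $\U_k(P)$ is finite
and computable and has solved constraints. It is empty iff $P$ has no
$\T$-unifier. Such a solver exists for every structural $\E$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part~1 and the completeness in part~3 follow from Lemmas~\ref{lem:bounded}
and~\ref{lem:close}. A $k$-bounded derivation has at most $km$ steps and uses
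the finite set $\R^k$. So $\U_k(P)$ is finite and computable for the trivial
solver and for any finitary solver. If $\R$ is $k$-bounded, then $P$ has a
$\T$-unifier iff the constraints of some output are satisfiable. For the trivial
solver this is a finite disjunction of $\E$-unifiability questions. For a
finitary solver all outputs are satisfiable. Together with
Theorem~\ref{thm:solver}, this proves parts~3 and~4.

For part~2, let $\R$ be $k$-bounded and use the trivial solver. The $k$-bounded
derivations from $(\emptyset,\Id,t)$ end in finitely many states. They are
variants by Lemma~\ref{lem:sound}, and they realise all normal valuations by
Lemma~\ref{lem:bounded}. A finitary solver, if available, gives variants with
solved constraints in the same way.

Conversely, take finite sets of variants as in the definition for the terms $a$,
$[a]X$ and $f(X_1,\dots,X_n)$, for one atom $a$ and all $f\in\Sigma$. Fix a
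symbolic derivation for each variant, and let $k$ bound their lengths and the
depths of their steps. Let $t$ be one of these terms and let $\gamma$ be normal
on $V(t)$. Some variant realises $\gamma$, and its derivation instantiates to
\[
\tau\cdot(t\gamma)=t\theta\delta\to^*w\delta=\tau\cdot(t\gamma)\nf .
\]
Permutations preserve $k$-normalisability. Hence $t\gamma$ is $k$-normalisable,
and the same holds with any other atom in place of $a$.
\end{proof}

This proves parts~1 and~2 of the Main Theorem. By Theorem~\ref{thm:needed}, if
$\E$ consists of commuting binders only, the finite complete sets can be given
as ordinary pairs of a freshness context and a substitution.

\begin{example}
The bound on depth cannot be dropped from the definition of boundedness. Let $Q$
be a commuting binder, and take the single rule
$a\#Y\vdash Q[a]f(a,Y)\to g(Y)$. One step normalises any constructor applied to
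normal arguments. However, $v=Q[b_1\dots b_n]f(a,[c]c)$ is normal, and every
step from $Q[a]v$ has depth $2n$. So the system is not $k$-bounded for any $k$,
and $Q[a]X$ has no finite set of variants realising all normal valuations.
\end{example}

\subsection{Examples of Bounded Systems}

\begin{proposition}\label{prop:hullot}
Let $\E=\emptyset$ and let $\R$ be convergent. Suppose, as
in~\cite[Theorem~7]{FNS25}, that every basic narrowing derivation from a
right-hand side terminates. Then $\R$ is $k$-bounded for a computable $k$. There
are convergent bounded systems that do not satisfy this hypothesis.
\end{proposition}
\begin{proof}
A constructor applied to normal arguments can be reducible only at the root. A
step there gives $r\eta$, with $\eta$ normal on $V(r)$. An innermost
normalisation of $r\eta$ lifts to a basic narrowing derivation from $r$ at the
same positions \cite[Lemmas~6 and~7]{FNS25}; this is the nominal form of
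Hullot's argument~\cite{Hul80}. With most general unifiers, the basic narrowing
tree of $r$ is finitely branching up to renaming. It has no infinite branch, so
it is finite. Take $k$ larger than the heights of these trees and the depths of
the positions used in them.

The familiar rule $f(f(X))\to f(X)$ is convergent and $1$-bounded, but it has
the infinite basic derivation
$f(X)\rightsquigarrow f(X_1)\rightsquigarrow f(X_2)\rightsquigarrow\cdots$.
\end{proof}

A convergent first-order system has the finite variant property modulo its
axioms if, for each $t$, there are finitely many derivations $t\theta\to^*w$
such that every normal substitution $\gamma$ satisfies $\gamma=\theta\delta$ on
$V(t)$ and $(t\gamma)\nf=w\delta$, modulo the axioms, for one of them and some
$\delta$. Exclusive or and Abelian groups have such presentations modulo
AC~\cite{CD05,ESM12}.

\begin{proposition}\label{prop:fo}
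Let $\E$ be structural, and let $\Sigma_0\subseteq\Sigma$ contain no commuting
binder. Let $\R_0$ be a finite first-order system over $\Sigma_0$ that is
convergent and has the first-order finite variant property modulo the axioms for
$\Sigma_0$. Let $\R$ consist of $\R_0$ and the rules $a\#X\vdash Q[a]X\to X$ for
any chosen commuting binders $Q$. Then $\R$ is confluent, normalising and
$k$-bounded for some $k$.
\end{proposition}
\begin{proof}
Call a value \emph{alien} if its head is not in $\Sigma_0$. By (V1), every value
is a first-order $\Sigma_0$-term over aliens, uniquely modulo the axioms for
$\Sigma_0$. If the aliens are normal, the steps from this value are exactly the
first-order steps in which distinct aliens are treated as distinct variables.

Interpret the constructors on normal values as follows. A symbol of $\Sigma_0$
is applied and the result is normalised by first-order rewriting. A chosen $Q$
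maps $[a]w$ to $w$ if $a\notin\supp(w)$. In all other cases the constructor is
simply applied. The results are normal. In particular, a block of a chosen $Q$
formed in this way has no vacuous binder.

These operations commute with permutations and do not enlarge supports. The
$\Sigma_0$-operations form the free algebra of the first-order theory over the
normal aliens, so they satisfy its axioms and rules. The remaining C and AC
axioms and the elimination rules hold by construction. Commutation of a chosen
$Q$ holds because both orders retain exactly the binders that occur in the
support of the body.

Evaluation in this interpretation is therefore constant on $\T$-classes, and the
value of every term rewrites to its evaluation. Hence $\R$ is confluent and
normalising. For $f\in\Sigma_0$ and normal $\bar v$, the value $f(\bar v)$ is
normalised by an instance of one of the finitely many first-order derivations
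for $f(\bar X)$. The other constructors need at most one step, at depth $0$.
This gives the bound.
\end{proof}

\begin{example}
Rules may also make binders and AC symbols interact. To exclusive or, add a free
symbol $\mathtt{rnd}$ and the closed rule
\[
a\#X\vdash\mathtt{rnd}([a](a\oplus X))\to\mathtt{rnd}([a]a).
\]
It says that masking by an independent uniform sample gives a uniform sample.
Extend the interpretation above by letting $\mathtt{rnd}$ apply this rule at the
root when possible. For normal $x$ with $a\notin\supp(x)$, the normal form of
$a\oplus x$ is $a$ if $x=0$, and $a\oplus x$ otherwise. So the interpretation
satisfies the new rule. The system is again confluent, normalising and bounded,
and Theorem~\ref{thm:main}(4) applies.
\end{example}

\section{Related Work}\label{sec:related}

The closest work is~\cite{FNS25}. Theorem~\ref{thm:plain} follows its lifting
argument, which goes back to Hullot~\cite{Hul80}, and adds constraints in the
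manner of constrained deduction~\cite{KKR90}. Our use of infinite freshness
contexts is related to permissive nominal terms~\cite{DGM10}.

The finite variant property and its connection with boundedness are due to
Comon-Lundh and Delaune~\cite{CD05}. Escobar, Sasse and Meseguer developed
variant narrowing~\cite{ESM12}. It is known in the first-order case that flat
terms suffice to test the property~\cite{CME14}. Evaluating a term symbol by
symbol appears in~\cite{BAF08,CF24}, and extended rules come
from~\cite{PS81,JK86}. Section~\ref{sec:bounded} adapts these ideas to closed
rules with binders and freshness conditions, and uses a bound on depth in place
of coherence.

Fixed-point constraints give finite answers for nominal
C-unification~\cite{ACFN17,AFN20,CFN25}. The symmetric trees in
Theorem~\ref{thm:needed} resemble the pseudo-cycles used in~\cite{ACFN17} to
show that freshness contexts are insufficient. The difficulty of a direct
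nominal version of the Stickel--Fages algorithm is described in~\cite{AFSKN23}.
For higher-order patterns, Boudet and Contejean treat AC and combinations of
first-order theories, keeping equations that permute the arguments of a variable
as constraints~\cite{BC97,BC01}. Case~4 of Lemma~\ref{lem:general} is a version
of the Diophantine method of~\cite{Sti81,BC97}. Those unification algorithms
concern axioms without binders. Commuting binders need the common roots of
Lemma~\ref{lem:root} and, in the presence of a commutative symbol, a larger
class of constraints.

\section{Conclusion and Future Work}\label{sec:concl}

For finite closed systems that are confluent and normalising modulo closed
regular axioms, the finite variant property makes nominal narrowing of bounded
depth complete. For C, AC and commuting binders, a bound for the system yields
an algorithm that computes finite complete sets of constrained unifiers.

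Two limitations remain. First, the algorithm takes the bound $k$ as part of the
description of the theory. We can compute it under the hypothesis of
Proposition~\ref{prop:hullot}, and read it off the first-order variants in
Proposition~\ref{prop:fo}, but we give no general procedure for finding it. A
nominal version of folding variant narrowing~\cite{ESM12} would need a
subsumption test for solved constraints. Second, the solver of
Theorem~\ref{thm:solver} searches exhaustively within a large bound. An
implementation would need a goal-directed version.

\end{document}
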